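\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\title{Sharp FDR order of the Benjamini--Hochberg procedure with many Gaussian factors and factor-driven signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the Benjamini--Hochberg procedure at level $q=e^{-L}$, Wei bounded the false discovery rate (FDR) by $O(qL)$ when the true nulls are jointly Gaussian, and by $O(q\sqrt L)$ in models with a slowly growing number $d$ of Gaussian factors. We find the worst-case order for every $d$ when the null residuals are independent and the signals may depend arbitrarily on the factors, but not on those residuals. If the null loadings have norm at most a fixed $r\in(0,1)$, the order is
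\[
 q\sqrt{L\,\min\{L,\log(e+d/L)\}}.
\]
The upper bound covers jointly Gaussian factor models with such loadings. The lower bound uses a spiked Wigner matrix near its critical point. Its signals have normal marginals with unit variance but are nonlinear in the factors. If residual variances may vanish, the order becomes $q\{\sqrt L+d\log(1+L/d)\}$. We also show that Wei's Gaussian maximal inequality has the optimal constant at every height, even for arbitrarily small correlations.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many common factors does it take to change the worst-case behavior of the procedure of \citet{BH}, called BH below? Write $q$ for its nominal level and $L=\log(1/q)$. \citet{Dobriban} showed that one Gaussian factor can push the FDR of two-sided tests above $q$, and \citet{Lei} found that the worst case over one-factor models has order $q\sqrt L$. \citet{Wei} then proved two bounds that are uniform in the number of tests. The first has order $qL$ and holds for all jointly Gaussian nulls. The second has order $q\sqrt L$ and holds with $d=o(\sqrt L/\log L)$ factors and independent residuals. As observed in \citet[Appendix~S1.2]{Wei}, the second bound lets the signals depend on the factors in any way, provided they do not depend on the null residuals. We call such signals \emph{factor-driven}.

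We determine the worst-case FDR with factor-driven signals for every $d$, up to constants. When the null loadings have norm at most a fixed $r\in(0,1)$, it has order
\begin{equation}\label{eq:order}
 q\sqrt{L\ell},\qquad \ell=\min\{L,\log(e+d/L)\}.
\end{equation}
In this class the rate $q\sqrt L$ therefore extends to $d=O(L)$ and no further. The rate $qL$ is reached exactly when $d$ is at least a positive power of $1/q$. In between, the FDR grows very slowly: with $d=L^2$ factors its order is $q\sqrt{L\log L}$. The constant in our lower bound does not depend on $r$, so weak correlations give no protection. If residual variances may vanish, the order is instead $q\{\sqrt L+d\log(1+L/d)\}$. For that class the scale $\sqrt L/\log L$ in Wei's growth condition is the true boundary.

The upper bound in \eqref{eq:order} applies in particular to jointly Gaussian factor models with null loadings of norm at most $r$. It improves on $O(qL)$ whenever $\log d=o(L)$. In the examples for the lower bound in \eqref{eq:order}, every statistic is normal with variance one and the nulls are jointly Gaussian. The signals are nonlinear functions of the factors, and we do not claim that jointly Gaussian signals attain this order.

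Could the main tool behind the bound $O(qL)$ be strengthened? That tool is a maximal inequality with tail $1/h$ for an integrated exceedance count \citep[Theorem~2.1]{Wei}. It gives the bound $eq$ for the size of the two-sided Simes test. In both examples computed in \citet[Appendix~S7.1]{Wei}, the actual tail is asymptotic to $1/(eh)$. A general bound of that size would remove the factor $e$ to first order. We show that the supremum of the tail over Gaussian models is exactly $1/h$ for every $h>1$. The reason is that normalized Gaussian exceedance counts can approximate a geometric Brownian motion.

The constructions draw on several earlier ideas. \citet[Lemma~2.11]{Lei} let a single loading tend to zero so that the conditional null tail becomes a likelihood ratio. We take this limit with many factors, which turns the choice of loadings into the choice of a prior in a Gaussian detection problem. Our two priors are the sparse mixtures of \citet{Ingster} and the spin configurations of the Sherrington--Kirkpatrick model, whose expansion in cycles goes back to \citet{ALR}. Signals that select an unfavorable threshold were used by \citet{Su}, and by \citet{LyuWang} under Gaussian dependence. \citet{LiZhang} find the exact worst-case FDR for a fixed number of tests when the nulls are conditionally i.i.d. They put no Gaussian restriction on the conditional null law, so no number of factors enters their problem.

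\section{Sharpness of the Gaussian maximal inequality}\label{sec:max}

Write $\phi$ and $Q$ for the standard normal density and survival function. Let $G$ have the standard Gaussian law $\gamma$ on $\R^d$. The true-null statistics are
\begin{equation}\label{eq:model}
 T_i=\theta_i+b_i^\top G+\sqrt{1-\|b_i\|^2}\,\varepsilon_i,\qquad \|b_i\|\le r,
\end{equation}
with standard normal residuals $\varepsilon_i$ that are independent of each other and of $G$. The tests are either all right-sided, with $\theta_i\le0$ and $P_i=Q(T_i)$, or all two-sided, with $\theta_i=0$ and $P_i=2Q(|T_i|)$. Accordingly put $p(z)=Q(z)$ or $p(z)=2Q(z)$ for $z\ge0$. Distinct nulls have correlation at most $r^2$ in absolute value.

Let $\widehat F$ be the empirical distribution function of the null $p$-values, and set
\[
 M(s)=\frac1s\int_0^s\frac{\widehat F(t)}t\,dt=\int_0^1\frac{\widehat F(ws)}{ws}\,dw .
\]
Theorem~2.1 of \citet{Wei} states that $\Pr\{\sup_{0<s\le1}M(s)\ge h\}\le1/h$ for the two-sided $p$-values of any centered Gaussian vector with unit variances.

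\begin{theorem}[Optimal constant]\label{thm:max}
Fix $h>1$ and $0<r<1$. For two-sided tests, the supremum of
\[
 \Pr\Big\{\sup_{0<s\le1}M(s)\ge h\Big\}
\]
over $d$, the number of tests and the loadings in \eqref{eq:model} equals $1/h$.
\end{theorem}

We first express $\widehat F(t)/t$ as a likelihood ratio. We then build that ratio from independent stages, each acting on a much shorter range of thresholds than the one before.

\subsection{Exceedance counts under small loadings}

A \emph{design} is a finitely supported probability measure $\pi$ on $\R^d$. It is \emph{symmetric} if it is invariant under $a\mapsto-a$. For $\lambda>0$ define
\[
 e_a(y)=\exp(a^\top y-\|a\|^2/2),\qquad
 \rho_\lambda=\int e_{\lambda a}\,d\pi(a),\qquad d\nu_\lambda=\rho_\lambda\,d\gamma .
\]
Thus $\nu_\lambda$ is the law of $\lambda a+G$ when $a\sim\pi$ is independent of $G$.

For a large integer $x$, take $n$ centered nulls with loadings of the form $a/x$. Let the proportion with loading $a/x$ tend to $\pi\{a\}$ as $n\to\infty$. All loadings have norm at most $r$ once $x$ is large. We realize these models on one probability space with the same $G$.

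\begin{lemma}\label{lem:limit}
Let $\pi$ be symmetric. For either choice of tails, almost surely,
\[
 \lim_{x\to\infty}\lim_{n\to\infty}\frac{\widehat F(w\,p(\lambda x))}{w\,p(\lambda x)}=\rho_\lambda(G)
 \qquad\text{for all }\lambda,w>0 .
\]
\end{lemma}

\begin{proof}
Given $G=y$, the Glivenko--Cantelli theorem applies within each of the finitely many groups of nulls. Hence $\widehat F$ converges uniformly to the $\pi$-average of the conditional distribution functions. Define $z$ by $p(z)=w\,p(\lambda x)$, so that $z/x\to\lambda$. A null with loading $a/x$ exceeds $z$ with conditional probability $Q(z')$, where
\[
 z'=\frac{z-a^\top y/x}{\sqrt{1-\|a\|^2/x^2}},\qquad
 \frac{z'}z\to1,\qquad z'^2-z^2\to\lambda^2\|a\|^2-2\lambda a^\top y .
\]
Since $Q(z)\sim\phi(z)/z$, we get $Q(z')/Q(z)\to e_{\lambda a}(y)$. The lower tail gives $e_{-\lambda a}(y)$, which has the same $\pi$-average by symmetry.
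\end{proof}

\subsection{Geometric Brownian motion as a limit}

\begin{proposition}\label{prop:gbm}
Let $B$ be standard Brownian motion and $\mathcal E_t=\exp(B_t-t/2)$. For every $\sigma>0$ and $J\ge1$, the law of $(\mathcal E_{j\sigma^2})_{j\le J}$ is a weak limit of laws of vectors $(\rho_{\lambda_j}(G))_{j\le J}$ with $\pi$ symmetric and $\lambda_1<\cdots<\lambda_J$. The dimension, the design and the $\lambda_j$ may vary along the sequence.
\end{proposition}

\begin{proof}
We first construct one stage, using a sparse prior as in \citet{Ingster}. Fix $0<\lambda_-<\lambda_+$ and $\beta>0$. The function
\[
 \xi_\lambda(z)=e^{-\lambda^2\beta^2/2}\cosh(\lambda\beta z)-1
\]
has mean zero and variance $v_\lambda=\cosh(\lambda^2\beta^2)-1$ under the standard normal law. For large $N$ put $\epsilon=\sigma/\sqrt{Nv_{\lambda_+}}$. Let $a\in\R^N$ have independent coordinates, equal to each of $\pm\beta$ with probability $\epsilon/2$ and to zero otherwise. This symmetric design has likelihood ratio
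\[
 \widetilde\rho_\lambda(G)=\prod_{l=1}^N\{1+\epsilon\,\xi_\lambda(G_l)\}.
\]
For $\lambda\le\lambda_-$,
\[
 \E(\widetilde\rho_\lambda-1)^2=(1+\epsilon^2v_\lambda)^N-1\le\exp(\sigma^2v_{\lambda_-}/v_{\lambda_+})-1 .
\]
The right side tends to zero as $\beta\to\infty$ and does not depend on $N$.

Now fix $\beta$, take $\lambda=\lambda_+$ and let $N\to\infty$. The terms $\epsilon\xi_\lambda(G_l)$ have a sum converging in law to $N(0,\sigma^2)$. In probability, their sum of squares tends to $\sigma^2$ and their largest absolute value tends to zero. Expanding the logarithm shows that $\widetilde\rho_{\lambda_+}$ converges in law to $\mathcal E_{\sigma^2}$. Thus a stage can be made arbitrarily close to one at each $\lambda\le\lambda_-$ and arbitrarily close in law to $\mathcal E_{\sigma^2}$ at $\lambda_+$. This proves the case $J=1$.

For the induction, fix a symmetric design and $\lambda_1<\cdots<\lambda_J$. By continuity in $\lambda$, we can choose $\lambda_{J+1}>\lambda_J$ so that $\rho_{\lambda_{J+1}}$ is as close in probability to $\rho_{\lambda_J}$ as we wish. On new coordinates, append an independent stage with $\lambda_-=\lambda_J$ and $\lambda_+=\lambda_{J+1}$. The product design is symmetric and has likelihood ratio $\rho_\lambda\widetilde\rho_\lambda$. We can therefore approximate the law of
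\[
 (\rho_{\lambda_1},\ldots,\rho_{\lambda_J},\ \rho_{\lambda_J}\mathcal E'),
\]
where $\mathcal E'$ is an independent copy of $\mathcal E_{\sigma^2}$. Letting the first $J$ coordinates converge in law completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The upper bound is Wei's inequality. For a symmetric design, Lemma~\ref{lem:limit} and Fatou's lemma give
\[
 \liminf_{x\to\infty}\liminf_{n\to\infty}M(p(\lambda x))\ge\rho_\lambda(G)\qquad\text{almost surely.}
\]
The supremum in the theorem is therefore at least $\Pr\{\max_j\rho_{\lambda_j}(G)>h\}$. By Proposition~\ref{prop:gbm} and the portmanteau theorem, it is at least $\Pr\{\max_{j\le J}\mathcal E_{j\sigma^2}>h\}$. Take $\sigma^2=2^{-k}$ and $J=4^k$. As $k\to\infty$ this probability increases to $\Pr\{\sup_t\mathcal E_t>h\}=1/h$.
\end{proof}

\section{Sharp FDR order with many factors}\label{sec:lower}

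Add nonnull $p$-values to the nulls in \eqref{eq:model}, for a total of $m$ tests. The signals are factor-driven if the vector of null residuals is independent of the pair formed by $G$ and the vector of nonnull $p$-values. This holds, for example, when the signals also follow the factor model with their own independent residuals. BH makes $R=\max\{k:P_{(k)}\le qk/m\}$ rejections, with $R=0$ if no rank qualifies. If $V$ of them are true nulls, then $\FDP=V/(R\vee1)$ and $\FDR=\E[\FDP]$.

Let $F_{d,r}(q)$ be the supremum of the FDR over $m$, all nulls satisfying \eqref{eq:model}, and all factor-driven signals. From now on $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Dependence on the number of factors]\label{thm:main}
Let $d\ge1$, $0<r<1$ and $0<q\le e^{-2}$. Put $L=\log(1/q)$ and $\ell=\min\{L,\log(e+d/L)\}$. For either choice of tails,
\[
 c\,q\sqrt{L\ell}\ \le\ F_{d,r}(q)\ \le\ \frac{C}{\sqrt{1-r^2}}\,q\sqrt{L\ell}.
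\]
The lower bound holds even if each nonnull statistic must be a Borel function of $G$ with law $N(\theta_j,1)$ for some $\theta_j>0$.
\end{theorem}

This section proves the lower bound, and Section~\ref{sec:upper} proves the upper bound.

\subsection{Signals that select a threshold}

The FDR is large when many values of $\lambda$ can be told apart from one draw of $\nu_\lambda$ while the likelihood ratios stay below $1/q$.

\begin{lemma}\label{lem:select}
Let $\pi$ be a design in $\R^d$ and $0<\lambda_1<\cdots<\lambda_k$. Let $A_1,\ldots,A_k$ be disjoint Borel sets with $0<\gamma(A_j)<1$. For $0<r<1$,
\[
 F_{d,r}(q)\ge\frac q3\sum_{j=1}^k\nu_{\lambda_j}\big(A_j\cap\{\rho_{\lambda_j}\le1/q\}\big).
\]
This remains true under the restriction on the signals in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Suppose first that $\pi$ is symmetric. We show that
\begin{equation}\label{eq:select}
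 F_{d,r}(q)\ge\sum_j\int_{A_j}\frac{q\rho_{\lambda_j}}{1+q\rho_{\lambda_j}}\,d\gamma .
\end{equation}
Put $z_j=Q^{-1}(\gamma(A_j))$. There is a Borel function $W_j$ such that $W_j(G)$ is standard normal and, almost surely, $W_j>z_j$ on $A_j$ and $W_j<z_j$ off $A_j$. Indeed, $G_1$ has an atomless conditional law on $A_j$ and on its complement. Quantile transforms send these two laws to the normal law restricted to $(z_j,\infty)$ and to $(-\infty,z_j)$.

Take the $n$ nulls of Lemma~\ref{lem:limit} and put $t_j=p(\lambda_jx)$. For each $j$ add a group of $n_j=\lceil nt_j/q\rceil$ copies of the signal
\[
 X_j=\lambda_jx-z_j+W_j(G).
\]
It is normal with variance one, and its mean is positive for large $x$. In what follows $o(1)$ refers to the almost sure limit as $n\to\infty$ and then $x\to\infty$. In particular $m=n(1+o(1))$.

Suppose $G\in A_j$. The signals in group $j$ have $p$-values below $t_j$. The total count at $t_j$ is thus at least
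\[
 n_j+n\widehat F(t_j)=\frac{mt_j}q\{1+q\rho_{\lambda_j}(G)+o(1)\},
\]
which eventually exceeds $mt_j/q$. So the BH cutoff $\tau=qR/m$ is at least $t_j$, and $V\ge n\widehat F(t_j)$.

The other groups contribute a negligible share of the rejections. For $i>j$ we have $t_i/t_j\to0$, so $n_i=o(R)$. For $i<j$, the difference $\lambda_ix-X_i$ is positive and does not depend on $x$. Hence $t_i/p(X_i)\to0$. If group $i$ is rejected, then $\tau\ge p(X_i)$ and $n_i/R=(1+o(1))t_i/\tau=o(1)$. It follows that $R\le V+n_j+o(R)$, and so
\[
 \FDP\ge(1-o(1))\frac V{V+n_j}\ge\frac{q\rho_{\lambda_j}(G)}{1+q\rho_{\lambda_j}(G)}-o(1).
\]
Fatou's lemma gives \eqref{eq:select}.

For a general design, apply \eqref{eq:select} to the average of $\pi$ and its reflection. The new likelihood ratio is at least $\rho_\lambda/2$. On $\{\rho_{\lambda_j}\le1/q\}$ the integrand is therefore at least $q\rho_{\lambda_j}/3$.
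\end{proof}

As a first example, let $\pi$ be the point mass at the first basis vector. Take $\lambda_j=j$ and $A_j=\{y:|y_1-j|<1/2\}$ for $1\le j\le\sqrt L$. On $A_j$ we have $\rho_j\le e^{j^2}\le1/q$, and $\nu_j(A_j)>1/3$. This recovers the order found by \citet{Lei}:
\begin{equation}\label{eq:onefactor}
 F_{d,r}(q)\ge\tfrac19\,q\lfloor\sqrt L\rfloor .
\end{equation}

\subsection{Loadings from a spiked Wigner matrix}

Index the factors by the edges of the complete graph on $N$ vertices. The \emph{Wigner design} is the law of
\[
 a_{ij}=\sigma_i\sigma_j/\sqrt N,\qquad 1\le i<j\le N,
\]
for independent uniform signs $\sigma_i$. If $a,a'$ are independent draws, then $a^\top a'=(S^2-N)/(2N)$, where $S$ is a sum of $N$ independent uniform signs. With $Z$ an independent standard normal and $\lambda<1$,
\begin{equation}\label{eq:second}
 \int\rho_\lambda^2\,d\gamma=\E e^{\lambda^2a^\top a'}
 \le\E e^{\lambda SZ/\sqrt N}\le\E e^{\lambda^2Z^2/2}=(1-\lambda^2)^{-1/2}.
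\end{equation}
So the likelihood ratio grows slowly as $\lambda$ approaches one. Nevertheless each new order of magnitude of $1-\lambda$ can be detected, by cycles of length about $1/(1-\lambda)$.

Write $(N)_l=N(N-1)\cdots(N-l+1)$. For $l\ge3$ the graph has $(N)_l/(2l)$ cycles of length $l$. Summing over them, define
\[
 Y_l(y)=\frac{N^{l/2}}{(N)_l}\sum_{\Gamma}\prod_{\{i,j\}\in\Gamma}y_{ij}.
\]
These are the cycle statistics of \citet{ALR}. We need a variance bound that allows their length to grow as a power of $N$.

\begin{lemma}[Long cycles]\label{lem:cycles}
Let $0<\lambda\le1$, $32\,l_*^5\le N$ and $\mathcal L\subseteq\{3,\ldots,l_*\}$. Under $\nu_\lambda$ for the Wigner design,
\[
 \E Y_l=\frac{\lambda^l}{2l}\quad(l\in\mathcal L),\qquad
 \Var\Big(\sum_{l\in\mathcal L}Y_l\Big)\le1+\sum_{l\in\mathcal L}\frac4l .
\]
\end{lemma}

\begin{proof}
Multiplying each $y_{ij}$ by $\sigma_i\sigma_j$ leaves all cycle products unchanged. We may therefore assume that the entries are independent $N(\omega,1)$ with $\omega=\lambda/\sqrt N$. This gives the mean.

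The assumption on $l_*$ implies $(N)_l\ge N^l/2$ and $(1+\omega^2)^l\le2$ for $l\le l_*$. Each cycle product thus has coefficient at most $2N^{-l/2}$ and second moment at most $2$. The diagonal terms of the variance contribute at most $4/l$ for each length $l$.

Now consider distinct cycles $\Gamma,\Gamma'$ of lengths $l,l'$. Their products are independent unless they share an edge. Otherwise their $s$ common edges form $k\ge1$ vertex-disjoint paths, which cover $s+k$ vertices. The covariance of the two products is at most
\[
 \omega^{l+l'-2s}(1+\omega^2)^s\le2N^{s-(l+l')/2}.
\]
There are at most $N^l$ choices of $\Gamma$ and at most $l_*^{2k}$ choices of the paths inside it. To specify $\Gamma'$, give each path a position and a direction around a cycle of length $l'$, and then fill the remaining positions. This can be done in at most $(2l_*)^kN^{l'-s-k}$ ways.

Multiply these counts by the covariance and by the bound $4N^{-(l+l')/2}$ on the two coefficients. The dependence on $s$ cancels. The total for a given ordered pair $(l,l')$ is at most
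\[
 8\sum_{k\ge1}(2l_*^3/N)^k\le32\,l_*^3/N .
\]
There are at most $l_*^2$ such pairs, so the off-diagonal terms sum to at most one.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\ell<2^{24}$, use \eqref{eq:onefactor}. Otherwise set
\[
 J=\lfloor2^{-23}\ell\rfloor\ge2,\qquad N=2^{20J},\qquad K=\lfloor L/(20J)\rfloor\ge2^{18}.
\]
Take the product of $K$ independent Wigner designs on $N$ vertices. The number of factors it uses is at most
\[
 KN^2\le Le^{\ell/2}\le L(e^\ell-e)\le d .
\]
The remaining factors get loading zero.

Put $k_j=8^j$ for $1\le j\le J$. We use the parameters
\[
 \lambda_{j,w}=\exp(-w/k_j),
\]
where $j$ is even and $w$ runs over the points of $[1,2]$ in the grid that starts at $1$ and has spacing $40e^4/\sqrt K$. These parameters are distinct. Their number is at least $cJ\sqrt K$, and $J^2K\ge JL/40\ge cL\ell$. Since $1-\lambda_{j,w}^2\ge1/N$, Markov's inequality and \eqref{eq:second} give
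\begin{equation}\label{eq:budget}
 \nu_\lambda\{\rho_\lambda>1/q\}\le qN^{K/2}\le\sqrt q\le\tfrac14
 \qquad\text{for }\lambda=\lambda_{j,w}.
\end{equation}
It remains to find disjoint sets that identify these parameters.

Let $S_j$ be the average over the $K$ copies of $\sum_{k_j\le l<2k_j}Y_l$. Lemma~\ref{lem:cycles} applies with $l_*=2k_J$, because $32\,l_*^5=2^{10+15J}\le N$. Under $\nu_\lambda$, for every nonempty $I\subseteq\{1,\ldots,J\}$,
\begin{equation}\label{eq:var}
 \E S_j=\mu_j(\lambda):=\sum_{k_j\le l<2k_j}\frac{\lambda^l}{2l},\qquad
 \Var\Big(\frac1{|I|}\sum_{i\in I}S_i\Big)\le\frac5{K|I|}.
\end{equation}
The sum of $1/(2l)$ over each of these ranges lies between $1/4$ and $1/2$. For $1\le w\le2$ it follows that
\begin{equation}\label{eq:means}
\begin{gathered}
 \mu_i(\lambda_{j,w})\ge\frac{e^{-1/2}}4>\frac17\quad(i<j),\qquad
 \mu_i(\lambda_{j,w})\le\frac{e^{-8}}2<\frac1{100}\quad(i>j),\\
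 \frac{d}{dw}\,\mu_j(\lambda_{j,w})\le-\frac{e^{-4}}2 .
\end{gathered}
\end{equation}

A \emph{dyadic block} is a set of the form $\{b2^t+1,\ldots,(b+1)2^t\}\subseteq\{1,\ldots,J\}$, with integers $b,t\ge0$. Call a block $I$ \emph{near} $j$ if $I\subseteq[\,j-4|I|,\,j+4|I|\,]$. At most nine blocks of each length are near $j$. For $\lambda=\lambda_{j,w}$, let $A_{j,w}$ be the set on which
\[
 |S_j-\mu_j(\lambda)|\le\frac8{\sqrt K}
 \quad\text{and}\quad
 \Big|\frac1{|I|}\sum_{i\in I}\{S_i-\mu_i(\lambda)\}\Big|\le\frac1{16}
 \ \text{ for every block $I$ near $j$.}
\]
By \eqref{eq:var} and Chebyshev's inequality,
\begin{equation}\label{eq:cells}
 \nu_\lambda(A_{j,w}^c)\le\frac5{64}+\sum_{t\ge0}\frac{9\cdot1280}{K2^t}\le\frac14 .
\end{equation}

These sets are disjoint. For equal $j$ and different $w$, the centers $\mu_j(\lambda_{j,w})$ differ by at least $20/\sqrt K$, by \eqref{eq:means}. For even $j<j'$, choose $t\ge0$ with $2^{t+1}\le j'-j<2^{t+2}$. The integers strictly between $j$ and $j'$ contain a dyadic block $I$ of length $2^t$, and $I$ is near both. By \eqref{eq:means}, the average of $S_i$ over $I$ is at most $1/100+1/16$ on $A_{j,w}$. On $A_{j',w'}$ it is at least $1/7-1/16$, which is larger.

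Each set has Gaussian measure in $(0,1)$, by \eqref{eq:cells} and because $S_j$ is a nonconstant polynomial. By \eqref{eq:budget} and \eqref{eq:cells}, each contributes at least $q/6$ in Lemma~\ref{lem:select}. Hence $F_{d,r}(q)\ge cq\sqrt{L\ell}$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

The example uses $J$ scales, each with about $\sqrt K$ distinguishable parameters, under the constraint $JK=O(L)$. We now show that no design does better by more than a constant factor.

\subsection{Reduction to a likelihood ratio}

\begin{lemma}\label{lem:dom}
For $0<r<1$ and $0<q<1/2$,
\[
 F_{d,r}(q)\le\frac{2q}{\sqrt{1-r^2}}\ \sup_\pi\int\min\Big\{\frac1q,\ \sup_{\lambda>0}\rho_\lambda\Big\}\,d\gamma ,
\]
where the outer supremum is over designs in $\R^d$.
\end{lemma}

\begin{proof}
Put $s=\sqrt{1-r^2}$. For a centered null with loading $b$, the law of $G$ given $T=z$ is $N(zb,I-bb^\top)$. This covariance is at most $I$ and has determinant at least $s^2$. The density of this law with respect to $\gamma$ is therefore at most $e_{zb}/s$. By Bayes' formula, the density of $T$ given $G$ is at most $\phi(z)e_{zb}(G)/s$. A negative mean only increases a right-sided $p$-value.

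Let $\pi$ be the empirical law of the null loadings, symmetrized if the tests are two-sided. Put $\kappa=s^{-1}\sup_\lambda\rho_\lambda(G)$. Integrating the density bound over the rejection tails gives
\[
 \sum_{i\text{ null}}\Pr(P_i\le t\mid G)\le\kappa mt,\qquad 0\le t\le q .
\]

We use \citet[Theorem~1]{BS}: if $p_1,\ldots,p_m\in[0,1]$ are independent and $\sum_{i\text{ null}}\Pr(p_i\le t)\le mt$ for all $t\in[0,1]$, then BH at level $\alpha$ has FDR at most $1.93\alpha$. Condition on $G$ and the nonnull $p$-values, and suppose $\kappa q<1$. Put $p_i=\kappa P_i$ if $P_i\le q$, and $p_i=1$ otherwise. These variables satisfy the hypotheses of that theorem. BH at level $\kappa q$ applied to them makes the original rejections. The conditional FDR is thus at most $\min\{1,1.93\kappa q\}$ in all cases. Taking expectations proves the lemma.
\end{proof}

\subsection{An entropy bound for the Ornstein--Uhlenbeck maximal function}

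Let $U_tf(y)=\E f(e^{-t}y+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein--Uhlenbeck semigroup. Since $U_te_a=e_{e^{-t}a}$, every design satisfies
\begin{equation}\label{eq:flow}
 U_t\rho_\lambda=\rho_{e^{-t}\lambda}.
\end{equation}
The next estimate does not depend on the dimension. It combines the Bakry--\'Emery identities \citep{BGL} with the lower bound on $\nabla^2\log U_tf$ used by \citet{EldanLee} and \citet{Lehec} at a fixed time.

\begin{lemma}\label{lem:ou}
Let $0\le g\le H$ be measurable on $\R^d$. For all $\eta,t_0>0$,
\[
 \int\sup_{t\ge t_0}(U_tg-\eta)_+\,d\gamma
 \le\Big\{1+2\sqrt{\log(1+H/\eta)\,\log(1+1/t_0)}\Big\}\int g\,d\gamma .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\log(1+H/\eta)$, $\alpha=\int g\,d\gamma$, $f_t=U_tg+\eta$ and $\psi=\log f_t$. For $t>0$, the function $\psi$ and its spatial derivatives of every order are bounded. This justifies the integrations by parts below. Define
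\[
 D(t)=\int\|\nabla\psi\|^2f_t\,d\gamma,\qquad I(t)=\int(\partial_t\psi)^2f_t\,d\gamma .
\]
The integral of $D$ over $(0,\infty)$ is the entropy of $f_0$ under $\gamma$. That entropy equals $\inf_{b>0}\int\{f_0\log(f_0/b)-f_0+b\}\,d\gamma$. Taking $b=\eta$ and using $\eta\log(1+g/\eta)\le g$ gives
\begin{equation}\label{eq:entropy}
 \int_0^\infty D(t)\,dt\le\Lambda\alpha .
\end{equation}

The Bakry--\'Emery formula for the derivative of the Fisher information is
\[
 -\tfrac12D'(t)=\int\big(\|\nabla^2\psi\|_{\rm F}^2+\|\nabla\psi\|^2\big)f_t\,d\gamma\ \ge D(t).
\]
Also $\partial_t\psi=\mathcal A\psi$, where $\mathcal A=\Delta+(\nabla\psi-y)^\top\nabla$ is symmetric with respect to $f_t\,d\gamma$. The integrated Bochner identity for $\mathcal A$ reads
\[
 I(t)=\int\big\{\|\nabla^2\psi\|_{\rm F}^2+\|\nabla\psi\|^2-\nabla\psi^\top(\nabla^2\psi)\nabla\psi\big\}f_t\,d\gamma .
\]
By the Gaussian kernel formula, $f_t(y)\exp\{\|y\|^2/(2(e^{2t}-1))\}$ is a Laplace transform and hence log-convex. All eigenvalues of $\nabla^2\psi$ are therefore at least $-1/(2t)$. We conclude that
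\[
 I(t)\le-\tfrac12D'(t)+\frac{D(t)}{2t}.
\]

Since $D$ is nonnegative and nonincreasing, Tonelli's theorem gives $\int t(1+t)(-D')\le\int(1+2t)D$. It also gives $\int tD\le\frac12\int t(-D')\le\frac12\int D$. Together with \eqref{eq:entropy}, these inequalities yield
\begin{equation}\label{eq:square}
 \int_0^\infty t(1+t)I(t)\,dt\le\int_0^\infty\big(1+\tfrac32t\big)D(t)\,dt\le2\Lambda\alpha .
\end{equation}

Pointwise,
\[
 \sup_{t\ge t_0}(U_tg-\eta)_+\le U_{t_0}g+\int_{t_0}^\infty\mathbf1\{U_tg>\eta\}\,|\partial_tf_t|\,dt .
\]
On $\{U_tg>\eta\}$ we have $f_t\le2U_tg$. By the Cauchy--Schwarz inequality, the integrand has $\gamma$-integral at most $\sqrt{2\alpha I(t)}$. Apply Cauchy--Schwarz again in $t$, using \eqref{eq:square} and $\int_{t_0}^\infty dt/\{t(1+t)\}=\log(1+1/t_0)$. This gives the stated bound.
\end{proof}

\subsection{Where the number of factors enters}

The dimension limits how quickly $\rho_\lambda$ can change with $\lambda$, and this determines the shortest time $t_0$ that we need.

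\begin{proposition}\label{prop:upper}
Let $L\ge2$, $H=e^L$ and $d\le Le^L$. Every design in $\R^d$ satisfies
\[
 \int\min\Big\{H,\ \sup_{\lambda>0}\rho_\lambda\Big\}\,d\gamma\le C\sqrt{L\log(e+d/L)} .
\]
\end{proposition}

\begin{proof}
Put $v=\sqrt d+\sqrt{2L}\ge3$ and $\mathcal B=\{\|y\|\le v\}$. Gaussian concentration gives $\gamma(\mathcal B^c)\le1/H$. The complement of $\mathcal B$ therefore contributes at most one.

\emph{Passing to a grid.}
Set $\delta=1/(2v)$, $\lambda_j=e^{j\delta}$ and $f_j=\min\{H,\rho_{\lambda_j}\}$ for $j\in\mathbb Z$. Let $y\in\mathcal B$ and $\lambda_j\le\lambda\le\lambda_{j+1}$. If $\lambda\|a\|\ge2v$, then $e_{\lambda a}(y)\le1$. Otherwise $(\lambda_{j+1}-\lambda_j)\|a\|\le2$. The quadratic $\lambda\mapsto\log e_{\lambda a}(y)$ then exceeds its chord on this interval by at most $1/2$. In both cases $e_{\lambda a}\le1+2(e_{\lambda_ja}+e_{\lambda_{j+1}a})$ at $y$. Hence
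\begin{equation}\label{eq:grid}
 \min\Big\{H,\ \sup_\lambda\rho_\lambda\Big\}\le1+4\sup_jf_j\qquad\text{on }\mathcal B .
\end{equation}

\emph{Decomposing the truncated ratio.}
Put $g_j=f_j-U_\delta f_{j+1}$. By \eqref{eq:flow}, $U_\delta f_{j+1}$ is at most both $H$ and $\rho_{\lambda_j}$. Thus $0\le g_j\le H$. The integrals telescope, so
\begin{equation}\label{eq:mass}
 \sum_{j\in\mathbb Z}\int g_j\,d\gamma\le1 .
\end{equation}
With $N=\lceil4v^2\rceil$ and $T=N\delta$, iteration gives
\[
 f_i=U_Tf_{i+N}+\sum_{k=0}^{N-1}U_{k\delta}\,g_{i+k}.
\]

The first term is bounded on $\mathcal B$. Indeed, $T\ge2v$ gives $e^{-T}\le v^{-2}$. The kernel of $U_T$ at $y$ has density at most $(1-e^{-2T})^{-d/2}e_{e^{-T}y}$ with respect to $\gamma$. For $y\in\mathcal B$, its norm in the Lebesgue space of exponent $L+1$ is at most
\[
 \exp\big(de^{-2T}+Le^{-2T}v^2/2\big)\le e^{1/9+1/4}.
\]
The norm of $f_{i+N}$ with the conjugate exponent $1+1/L$ is at most $e$, because $f_{i+N}\le e^L$ and $\int f_{i+N}\,d\gamma\le1$. H\"older's inequality gives $U_Tf_{i+N}\le4$ on $\mathcal B$. Consequently
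\begin{equation}\label{eq:pieces}
 \sup_if_i\le5+\sum_{j\in\mathbb Z}\ \sup_{k\ge0}\,(U_{k\delta}\,g_j-1/N)_+\qquad\text{on }\mathcal B .
\end{equation}

\emph{Summing the pieces.}
Let $k_0=\lceil\sqrt L\rceil$. The indices $k<k_0$ contribute at most $k_0\int g_j\,d\gamma$ to the integral of the $j$th summand. For $k\ge k_0$, apply Lemma~\ref{lem:ou} with $\eta=1/N$ and $t_0=k_0\delta$. Since $d\le Le^L$, we have $\log(1+HN)\le CL$. Moreover $1/t_0\le2\sqrt{d/L}+3$. The $j$th summand therefore has integral at most
\[
 C\sqrt{L\log(e+d/L)}\int g_j\,d\gamma .
\]
Combining this with \eqref{eq:grid}--\eqref{eq:pieces} proves the proposition.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\log(e+d/L)<L$, combine Lemma~\ref{lem:dom} with Proposition~\ref{prop:upper}. Otherwise $\ell=L$. For standardized jointly Gaussian nulls and arbitrary signals, Theorem~3.1 of \citet{Wei} gives
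\begin{equation}\label{eq:wei}
 \FDR\le2eq(1+L),
\end{equation}
which is the required bound.
\end{proof}

\section{Vanishing residual variances}\label{sec:degenerate}

When $r=1$, a null statistic may be a function of the factors, and the signals can then react to its exact value. Far fewer factors are needed in this case.

\begin{proposition}\label{prop:degenerate}
For $d\ge1$, $0<q\le e^{-2}$ and either choice of tails,
\[
 c\,q\{\sqrt L+d\log(1+L/d)\}\le F_{d,1}(q)\le C\,q\{\sqrt L+d\log(1+L/d)\}.
\]
\end{proposition}

The lower bound adapts the fixed-rank packing of \citet[Theorem~S3.1]{Wei} to growing $d$. Here we use nonnull $p$-values equal to zero or one.

\begin{proof}
For $d\ge L$ the upper bound follows from \eqref{eq:wei}. Let $d<L$ and $u=p^{-1}(q)$, so that $1\le u\le\sqrt{2L}$. For factor-driven signals and every $v\ge u$, \citet[(4.5), (4.7), (4.8) and Appendix~S1.2]{Wei} gives
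\[
 \FDR\le\Pr(\|G\|>v)+q\Big\{\frac12+\frac u{\sqrt{2\pi}}+2\log\frac{Q(u)}{Q(v)}\Big\}.
\]
Take $v^2=2L+6d\log(1+L/d)\le8L$. The Chernoff bound gives
\[
 \Pr(\|G\|>v)\le(ev^2/d)^{d/2}e^{-v^2/2}\le q,
\]
since $8ez\le(1+z)^6$ for $z=L/d\ge1$. From $Q(v)\ge e^{-v^2/2}/(6v)$ we get $\log\{Q(u)/Q(v)\}\le3d\log(1+L/d)+\log(6v)$. This proves the upper bound.

For the lower bound, \eqref{eq:onefactor} supplies the term $\sqrt L$. It also covers $d=1$ and bounded $L$. Since $F_{d,1}$ is nondecreasing in $d$ and $d\log(1+L/d)\le L$, it suffices to treat $2\le d\le c_0L$ for a small absolute constant $c_0$.

Put $\zeta=(d/L)^{1/4}$ and $n=\lceil\zeta^{-(d-1)}\rceil$. By a volume comparison, the unit ball of $\R^{d-1}$ contains $n$ points at mutual distance at least $\zeta$. Lifting them to the upper hemisphere gives unit vectors $b_1,\ldots,b_n\in\R^d$ with at least this separation. Take the nulls $T_i=b_i^\top G$. For small $c_0$ we have $u^2\ge L$, and for $z\ge u$,
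\[
 \Pr\Big(\max_{j\ne i}T_j\ge z\Bigm|T_i=z\Big)\le nQ(u\zeta/2)\le ne^{-\sqrt{Ld}/8}\le\tfrac12 .
\]

Add $n$ signals, so that $m=2n$. Suppose the largest null statistic is positive and has $p$-value $t\in[q/n,q/2]$. Then give $\lceil2nt/q\rceil$ signals the $p$-value zero and the others the $p$-value one. On all other outcomes give every signal the $p$-value one. In the first case that null is rejected and $\FDP\ge q/(4nt)$. For each $i$, the event $\{T_i>0,\ P_i\in dt\}$ has probability at least $dt/2$ in this range. Therefore
\[
 \FDR\ge\frac n4\int_{q/n}^{q/2}\frac q{4nt}\,dt=\frac q{16}\log\frac n2\ge c\,q\,d\log(1+L/d).\qedhere
\]
\end{proof}

\section{Discussion}

For factor-driven signals the worst-case order is now known for every number of factors. If residual variances may vanish, the passage from $q\sqrt L$ to $qL$ takes place between $d\asymp\sqrt L/\log L$ and $d\asymp L$. If the null residual variances are bounded below, it starts at $d\asymp L$ and ends only when $\log d\asymp L$. Our examples are asymptotic. The number of tests tends to infinity in Sections~\ref{sec:max} and~\ref{sec:lower}, and we have not optimized the constants in Theorem~\ref{thm:main}.

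The signals in Lemma~\ref{lem:select} have the marginal laws of the Gaussian mean model, but they respond to polynomial statistics of the factors. Our results therefore do not decide the conjecture of \citet{Lei} on jointly Gaussian vectors. They do show that a bound of order $q\sqrt L$ for $d/L\to\infty$ cannot follow from Gaussian nulls, normal marginals and conditional independence alone.

Theorem~\ref{thm:max} has a similar meaning for the Simes test. For $q<1/e$, Wei's proof contains the two-sided Simes rejection event in $\{\sup_sM(s)\ge1/(eq)\}$. The worst-case probability of this larger event is exactly $eq$. Any proof of a smaller Simes constant must therefore use more than that containment.

\end{document}
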